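# Private Set Union with Short Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

A private set union algorithm receives a bag of at most $k$ items from each user and reports as much of their union as $(\varepsilon,\delta)$-differential privacy allows. For $k=1$, one algorithm is optimal on all datasets. For $k>1$ this fails in general, although every dataset has an optimal algorithm built from its histogram. We ask how many algorithms it takes before every dataset has a good one. Equivalently, we ask how many bits of advice can stand in for the histogram.

For fixed $\varepsilon$, small $\delta$, a large universe of $N$ items and every $k\ge2$, we show that instance optimality takes $N^{\Theta(k\log(1/\delta))}$ algorithms. A short checksum can replace the histogram with no loss of utility, while over an infinite universe no finite collection of algorithms guarantees noticeably more than a $1/k$ fraction of the optimum. For large $k$ we find the whole tradeoff, including its leading constant. With $\beta\cdot\frac k\varepsilon\ln\frac1\delta\cdot\log_2N$ bits of advice, the best guaranteed fraction of the optimum converges to $\int_0^1e^{-\varepsilon\lfloor y/\beta\rfloor}\,dy$.

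## 1 Introduction

Suppose that each of many users holds a few items, such as words or database keys, and that we want to publish the items in use without exposing any user. We may omit items, but may not invent them.

Dick et al. [2025] proved two contrasting facts about this problem. When users hold several items, no algorithm is in general close to optimal on all datasets. Yet an algorithm that is given a correct prediction of all item counts can be exactly optimal. One algorithm is thus too few, and one algorithm per histogram is enough. We study what lies in between: *how many private algorithms are needed so that every dataset has one that is optimal, or nearly so?*

We first fix the model. The universe is $[N]=\{1,\dots,N\}$, and a dataset $D$ is a finite multiset of bags $B\subseteq[N]$ with $|B|\le k$, one per user. We write $c(x,D)$ for the number of bags containing $x$, and $d(D,D')=|D\setminus D'|+|D'\setminus D|$.

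**Definition 1.1** (Private set union)**.** *The class $\mathrm{UNION}_k(\varepsilon,\delta)$ consists of the randomized algorithms $M$ that always output a subset of the union of the input bags and are differentially private [Dwork et al., 2006]. That is, for every event $\mathcal S$ and all $D,D'$ with $d(D,D')=1$,*
$$\Pr[M(D)\in\mathcal S]\le e^\varepsilon\Pr[M(D')\in\mathcal S]+\delta .$$

Throughout, $\varepsilon>0$ is fixed, $0<\delta\le1/2$, implicit constants may depend on $\varepsilon$, and $\log$ has base two. Define $\pi(c)=0$ for $c\le0$ and
$$\pi(c+1)=\min\{e^\varepsilon\pi(c)+\delta,\ 1-e^{-\varepsilon}(1-\pi(c)-\delta),\ 1\}\qquad(c\ge0).$$
Every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ satisfies [Cohen et al., 2021, Desfontaines et al., 2022]
$$\Pr[x\in M(D)]\le\pi(c(x,D)).\tag{1}$$
Hence $\mathbb E|M(D)|\le\Pi(D):=\sum_x\pi(c(x,D))$, and the prediction algorithm of Dick et al. attains this bound on any given dataset. We put
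$$T=\frac1\varepsilon\ln\frac1\delta,\qquad\tau=\min\{c:\pi(c)=1\}\le2T+O(1).$$
Appendix A collects the properties of $\pi$ that we use.

**Definition 1.2** (Utility ratio with advice)**.** *A* portfolio *is a list $M_1,\dots,M_m\in\mathrm{UNION}_k(\varepsilon,\delta)$. Its* utility ratio *is*
$$\inf_{D:\,\Pi(D)>0}\ \max_{z\le m}\ \frac{\mathbb E|M_z(D)|}{\Pi(D)} .$$
*We write $u_k(b)$ for the supremum of this ratio over portfolios with $m\le2^b$.*

We call the index $z$ the *advice*. It has the same status as a prediction: for each fixed $z$, privacy holds on all inputs, whether or not the advice suits them. The case $b=0$ is the utility ratio of Dick et al.

Their results leave a wide gap. Predicting every count up to $\tau$ takes $N\log(\tau+1)$ bits. In the other direction, their bound $u_k(0)=O(\log k/k)$ for small $\delta$, applied to a random member of a portfolio, shows that a constant ratio needs about $\log k$ bits.

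### 1.1 Main results

**Theorem 1.1** (Informal; the number of algorithms)**.** *Let $k\ge2$, let $\delta$ be small, and let $N$ be at least a suitable polynomial in $kT$. Then $\Theta(kT\log N)$ bits of advice are necessary and sufficient for utility ratio $1$ (Theorems 2.1 and 3.3). The same order is necessary for ratio $1/k+\eta$, for any fixed $\eta>0$.*

In particular, the number of algorithms needed jumps from one at $k=1$ to $N^{\Theta(\log(1/\delta))}$ at $k=2$. It does not depend on the number of users.

Our second result determines what each amount of advice buys. It concerns the regime
$$T\to\infty,\qquad \frac{k}{\log T}\to\infty,\qquad\frac{\log N}{\log(kT)}\to\infty.\tag{2}$$
The condition on $k$ only asks that it outgrow $\log\log(1/\delta)$.

**Theorem 1.2** (The tradeoff)**.** *For every fixed $\beta>0$, in regime (2),*
$$u_k(\beta\,kT\log N)\ \longrightarrow\ \rho_\varepsilon(\beta):=\int_0^1e^{-\varepsilon\lfloor y/\beta\rfloor}\,dy\qquad\text{(Theorems 2.2 and 3.5).}$$

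Splitting the integrand into its steps gives
$$\rho_\varepsilon(\beta)=\sum_{j\ge1}\bigl(e^{-(j-1)\varepsilon}-e^{-j\varepsilon}\bigr)\min\{1,\beta j\}.\tag{3}$$
So the curve is continuous and concave, and it reaches $1$ exactly at $\beta=1$. It is linear between the points $\beta=1/j$, where it equals the average of $1,e^{-\varepsilon},\dots,e^{-(j-1)\varepsilon}$.

**A note about what remains open.** In regime (2), ratio $1-o(1)$ costs $(1+o(1))kT\log N$ bits. For ratio exactly $1$, our bounds on the leading constant are $1$ and $2$. For fixed $k$, we do not determine the cost of ratios at or below $1/k$. We also make no claims about running time.

### 1.2 Related work

Private set union goes back to Korolova et al. [2009], and practical algorithms for multiple contributions were developed by Gopi et al. [2020] and Chen et al. [2025], among others. The closest work is Dick et al. [2025], from which we take the benchmark and the shared random threshold in Algorithm 1. Harrison and Manurangsi [2026] showed that a single optimal mechanism can also fail to exist under approximate Rényi privacy, and Dick et al. [2026] studied missing mass as an alternative objective. Brenner and Nissim [2010] ruled out universally optimal mechanisms for other queries. These impossibility results all concern one mechanism.

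Predictions have been used for private quantiles [Khodak et al., 2023] and query streams [Mundra et al., 2026]. Measuring side information in bits comes from online algorithms [Böckenhauer et al., 2009]. We know of no earlier study of this measure for set union.

Several of our tools are borrowed. Algebraic checksums are standard in set reconciliation and secure sketches [Minsky et al., 2003, Dodis et al., 2008]. Adding noise to a distance between datasets follows Dwork and Lei [2009]. We stabilize a random choice by correlated sampling, as do Bun et al. [2023], with a winning margin similar to that of Miller et al. [2013]. Ghentiyala et al. [2026] use stable rounding for a different purpose, to save random bits. Our lower bound uses the fact that privacy limits mutual information [McGregor et al., 2010].

## 2 Impossibility results

This section bounds $u_k(b)$ from above. Complete proofs are in Appendix B. The first bound applies to every $k$.

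**Theorem 2.1** (Warm-up)**.** *For every $\eta>0$ there is $C=C(\varepsilon,\eta)$ such that, for all $k\ge1$, $T\ge C$, $N\ge(kT)^C$ and $b\ge0$,*
$$u_k(b)\le\frac1k+\eta+\frac{Cb}{kT\log N}.$$

Letting $N\to\infty$ shows that, for $T\ge C$, no finite portfolio over an infinite universe has ratio above $1/k+\eta$.

*Proof sketch.* Give every item a base count at which $\pi$ is close to $0$. Group almost all items into random blocks of size $k$, and give each block to $j$ further users, where the constant $j$ lifts $\pi$ close to $1$. The ungrouped items serve as decoys.

Now hide about $T/j$ blocks, which is as many as group privacy allows. Their $kT/j$ items look like decoys, and naming one of them costs about $\log N$ bits of advice. If an item is not named by the advice and is reported anyway, the output carries about $j\varepsilon$ nats about it, because decoys are reported with probability about $e^{-j\varepsilon}$. Privacy allows $T\varepsilon$ nats in total. This pays for a $1/k$ fraction of the hidden items. $\square$

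One value of $j$ cannot give the right constant, since a portfolio can tune itself to that value. The next theorem uses all relevant values in one dataset.

**Theorem 2.2.** *For fixed $\beta>0$, in regime (2), $u_k(\beta kT\log N)\le\rho_\varepsilon(\beta)+o(1)$.*

*Proof sketch.* Superimpose independent block structures for $j=1,\dots,\lceil1/\beta\rceil$, so that almost all items have the same count $c^*$. Hiding blocks of multiplicity $j$ shows that at most a $\beta j+o(1)$ fraction of the items are reported with probability noticeably above $e^{-j\varepsilon}\pi(c^*)$. Summing these tail bounds gives (3). $\square$

## 3 Algorithms with short advice

### 3.1 Leveraging many predictions

One algorithm can serve many predictions, as long as conflicting predictions belong to distant datasets. Let $\mathcal F$ be a nonempty family of datasets, each with an integer vector $H_D$ satisfying $0\le H_D(x)\le c(x,D)$. We call $\mathcal F$ *separated* if, for all $D,D'\in\mathcal F$ and all $x$,
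$$H_D(x)\ne H_{D'}(x)\quad\Longrightarrow\quad d(D,D')\ge2\max\{H_D(x),H_{D'}(x)\}.\tag{4}$$

---

**Algorithm 1** `Nearest`

**Parameter:** A separated family $\mathcal F$.

**Input:** A dataset $E$.

1. Find $D\in\mathcal F$ minimizing $s=d(E,D)$, breaking ties by a fixed rule.
2. Draw $Z\in\{1,\dots,\tau\}$ with $\Pr[Z\le c]=\pi(c)$.
3. Output $\{x:H_D(x)\ge s+Z\}$.

---

**Lemma 3.1.** *`Nearest` belongs to $\mathrm{UNION}_k(\varepsilon,\delta)$. On input $D\in\mathcal F$ it reports each item $x$ with probability $\pi(H_D(x))$.*

*Proof.* On members of $\mathcal F$ we have $s=0$, which gives the reporting probabilities. On any input, a reported item has $c(x,E)\ge H_D(x)-s\ge1$, so it lies in the union.

Let $E,E'$ be neighbors, with nearest members $D,D'$ at distances $s,s'$. We may assume $s\le s'\le s+1$. Then $d(D,D')\le2s'+1$. By (4), wherever $H_D$ and $H_{D'}$ differ, both are at most $s'$. Since $Z\ge1$, the output on $E'$ is therefore $\{x:H_D(x)\ge s'+Z\}$.

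The two outputs are thus the same function of $s+Z$ and of $s'+Z$. These variables are $(\varepsilon,\delta)$-indistinguishable by Lemma A.1(d). $\square$

It remains to partition all datasets into few separated families.

### 3.2 A simple checksum

Fix a prime $P$ with $N<P\le2N$. For $v\in\mathbb Z^N$ and $h<P$, define the linear checksum
$$S_h(v)=\Bigl(\sum_xv_x\,x^i\bmod P\Bigr)_{i=1}^h .$$

**Lemma 3.2.** *$S_h$ is injective on nonnegative integer vectors with $\|v\|_1\le h$.*

*Proof.* View $v$ as a multiset of nonzero elements of $\mathbb F_P$, and pad it with zeros to size $h$. Since $h<P$, Newton's identities recover its elementary symmetric functions from its first $h$ power sums. These determine the monic polynomial whose roots are the multiset. $\square$

**Theorem 3.3.** *If $N\ge k\tau$, some portfolio of at most $2\tau(2N)^{k(\tau-1)}$ algorithms has utility ratio $1$.*

*Proof.* Let $h=k(\tau-1)$. Give $D$ the advice $\bigl(|D|\bmod2\tau,\ S_h(c(\cdot,D))\bigr)$, and set $H_D(x)=\min\{c(x,D),\tau\}$.

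Suppose that $D,D'$ have the same advice and $d(D,D')<2\tau$. Then $|D|=|D'|$, so $D\setminus D'$ and $D'\setminus D$ each have at most $\tau-1$ users. Their histograms have norm at most $h$ and, by linearity, equal checksums. By Lemma 3.2 they are equal, so $H_D=H_{D'}$.

Each advice class is therefore separated, and Lemma 3.1 supplies an algorithm with utility $\Pi(D)$ on all its members. $\square$

**Remark 3.4.** For datasets with at most $n$ distinct items, $O(k\tau\log(nk\tau\log N))$ bits suffice. Choose a prime $P>k\tau$, of size polynomial in $nk\tau\log N$, modulo which the items of $D$ are distinct and nonzero, and add it to the advice. For $D,D'$ as in the proof, the histograms now agree after items are reduced modulo $P$. An item in both unions thus has equal counts. An item only in the union of $D$ satisfies $d(D,D')=2|D\setminus D'|\ge2c(x,D)$, and symmetrically for $D'$. So (4) still holds.

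### 3.3 Trading utility for advice

**Theorem 3.5.** *For fixed $\beta>0$, in regime (2), $u_k(\beta kT\log N)\ge\rho_\varepsilon(\beta)-o(1)$.*

**Overview.** Cap the counts slightly above $T$, and round each one down to a randomly shifted grid of spacing $1/\beta$. An item loses $\lfloor y/\beta\rfloor$ from its count, with $y$ uniform in $[0,1)$, which explains the curve $\rho_\varepsilon$. Removing $T$ users typically crosses only $\beta kT$ grid points, so a checksum of that length should protect the rounded histogram.

There are two obstacles. First, a large dataset contains atypical groups of users, so the shifts must be adapted to the dataset. We do this with the Lovász local lemma. Second, the $N$ adapted shifts are too long to be sent as advice. We show that their distribution can be made to vary slowly with the dataset. A much shorter hint then makes nearby datasets agree on them. The complete proof is in Appendix C.

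# Appendices

## A Properties of $\pi$

Let $c_\ell$ be the least $c$ with $\pi(c)>(1-\delta)/(e^\varepsilon+1)$. Parts (a)–(c) below follow from the description of $\pi$ by Desfontaines et al. [2022], and part (d) is from the proof of Theorem 4.1 of Dick et al. [2025]. We include a short verification.

**Lemma A.1.** *For all integers $j\ge0$:*

*(a) $\pi(c)=\delta\frac{e^{c\varepsilon}-1}{e^\varepsilon-1}$ for $0\le c\le c_\ell$. Moreover $c_\ell=T+O(1)$, $\pi(c_\ell)=\Omega(1)$, and $\pi(c_\ell-j)\le e^{-j\varepsilon}\pi(c_\ell)$.*

*(b) $1-\pi(c_\ell+j)\le e^{-j\varepsilon}$, and $\tau\le2T+O(1)$.*

*(c) $\pi(c-j)\ge e^{-j\varepsilon}\pi(c)-\delta/(e^\varepsilon-1)$ for all $c$.*

*(d) If $Z$ has distribution function $\pi$, then $Z$ and $Z+1$ are $(\varepsilon,\delta)$-indistinguishable.*

*Proof.* Write the recursion as $\pi(c+1)=f(\pi(c))$. The function $f$ is continuous with $f(0)=\delta$. It has slope $e^\varepsilon$ up to $(1-\delta)/(e^\varepsilon+1)$, then slope $e^{-\varepsilon}$ up to $1-\delta$, and equals $1$ from there on. This gives (a) and (b). Iterating $\pi(c)\le e^\varepsilon\pi(c-1)+\delta$ gives (c).

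For (d), let $z_c=\Pr[Z=c]$, the length of $I_c=[\pi(c-1),\pi(c)]$. For $c\ge1$ we have $I_{c+1}=f(I_c)$. Thus $z_1=\delta$ and $z_{c+1}\le e^\varepsilon z_c$, which is one direction. Also $z_c-e^\varepsilon z_{c+1}$ is at most the length of $I_c\cap[1-\delta,1]$. These lengths sum to $\delta$, which is the other direction. $\square$

## B Impossibility results – omitted proofs

### B.1 Layered datasets

Assume that $T$ is large and $N\ge(kT)^3$. Put $w=(kT)^2$, and let $n$ be the largest multiple of $k$ that is at most $N-N/w$. Then $N/w\le N-n\le2N/w$.

**Definition B.1** (Layered dataset)**.** *Fix a count $c^*$ and a finite set $J$ of positive integers with sum at most $c^*$. Give every item $c^*-\sum_{j\in J}j$ users who hold only that item. For each $j\in J$ independently, draw a uniformly random list of $n$ distinct items. Cut it into consecutive blocks of size $k$, and make each block the bag of $j$ users.*

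An item on all the lists has count $c^*$. An item missing from list $j$ has count at most $c^*-j$.

Fix a portfolio of size at most $2^b$ with utility ratio $u$, and let $z=z(D)$ be the first index of a best algorithm for $D$. Set $p_D(x)=\Pr[x\in M_z(D)]$. Let $p=p_D(X)$, where $D$ is a layered dataset and $X$ is an independent uniform item. Since at least $(1-2|J|/w)N$ items have count $c^*$,
$$\mathbb Ep\ge u\,(1-2|J|/w)\,\pi(c^*).\tag{5}$$

Both theorems follow from one bound on the distribution of $p$.

**Lemma B.1.** *Let $j\in J$ and suppose $r=\lfloor(T-\sqrt T)/j\rfloor\ge1$. For all $\lambda>0$, $\theta\ge e^\lambda\pi(c^*-j)$ and $g\ge0$,*
$$\mathbb E\min\{(p-\theta)_+,g\}\le g\left(\frac b{rk\log N}+\frac{2\log(2w)}{\log N}\right)+\frac{j\varepsilon}{\lambda k}+O\!\left(\frac{e^\lambda}T\right).$$

*Proof.* Entropies are in nats. Let $a=rk$, let $X_1,\dots,X_a$ be the first $a$ entries of list $j$, and let $V$ consist of all other entries of all lists. Deleting the $rj$ users of these first $r$ blocks leaves a dataset $D_0$ determined by $V$. Define
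$$Y_i=\mathbf 1[p_D(X_i)>\theta],\qquad Y=(Y_1,\dots,Y_a),\qquad W_i=(V,z,Y,X_1,\dots,X_{i-1}).$$
Let $q_i$ be the conditional law of $X_i$ given $W_i$. Say that position $i$ is *pinned* if $q_i(X_i)>1/w$, and let $\phi_i$ be the probability of this event.

*Step 1: few positions are pinned.* Given $V$, the tuple $(X_1,\dots,X_a)$ is uniform over at least $(N/w)^a$ possibilities. The pair $(z,Y)$ takes at most $2^{b+a}$ values. By the chain rule,
$$\sum_iH(X_i\mid W_i)\ge a\ln\frac N{2w}-b\ln2 .$$
Fewer than $w$ items have $q_i(x)>1/w$. Revealing first whether $i$ is pinned therefore gives $H(X_i\mid W_i)\le\ln(2w)+(1-\phi_i)\ln N$. Together,
$$\frac1a\sum_i\phi_i\le\frac b{a\log N}+\frac{2\log(2w)}{\log N}.\tag{6}$$

*Step 2: the output carries little information.* Condition on all the lists. Let $\mu$ and $\mu_0$ be the laws of $M_z(D)$ and $M_z(D_0)$, with the same index $z=z(D)$ in both. Group privacy gives $\mu(\mathcal S)\le e^{rj\varepsilon}\mu_0(\mathcal S)+\Delta$ for every event $\mathcal S$, where
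$$\Delta=\frac{\delta e^{rj\varepsilon}}{e^\varepsilon-1}\le\frac{e^{-\varepsilon\sqrt T}}{e^\varepsilon-1}=O(1/T).$$
So the measure $\min\{\mu,e^{rj\varepsilon}\mu_0\}$ has mass at least $1-\Delta$. Increase it to a probability measure $\tilde\mu\le e^{rj\varepsilon}\mu_0$. Then $\tilde\mu$ is within total variation distance $\Delta$ of $\mu$.

Draw $S\sim\tilde\mu$. Because $\mu_0$ is determined by $(V,z)$,
$$\sum_iI(X_i;S\mid W_i)=I(X_1,\dots,X_a;S\mid V,z,Y)\le\mathbb E\,\mathrm{KL}(\tilde\mu\,\|\,\mu_0)\le rj\varepsilon.\tag{7}$$

*Step 3: an unpinned item is treated like a decoy.* Draw $X_i'\sim q_i$, conditionally independent of everything else given $W_i$. Then $I(X_i;S\mid W_i)$ is the KL divergence of the law of $(W_i,X_i,S)$ from that of $(W_i,X_i',S)$. Let
$$\mathcal E_i=\{Y_i=1,\ q_i(X_i)\le1/w\},\qquad F_i=\mathcal E_i\cap\{X_i\in S\},$$
and define $\mathcal E_i',F_i'$ in the same way with $X_i'$ in place of $X_i$, keeping $Y_i$ as it is. Since $Y_i$ is part of $W_i$, we have $\Pr[\mathcal E_i']=\Pr[\mathcal E_i]$. The Donsker–Varadhan inequality and $\ln(1+y)\le y$ give
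$$I(X_i;S\mid W_i)\ge\lambda\Pr[F_i]-(e^\lambda-1)\Pr[F_i']\ge\lambda\bigl(\Pr[F_i]-e^\lambda\Pr[F_i']\bigr).\tag{8}$$

The event $\mathcal E_i$ is determined by the lists, so
$$\Pr[F_i]\ge\mathbb E[\mathbf 1_{\mathcal E_i}\,p_D(X_i)]-\Delta .$$
The item $X_i'$ is either one of $X_1,\dots,X_a$ or missing from list $j$. The first case occurs together with $\mathcal E_i'$ with probability at most $a/w\le1/T$. In the second case $p_D(X_i')\le\pi(c^*-j)$ by (1). Hence
$$\Pr[F_i']\le\pi(c^*-j)\Pr[\mathcal E_i]+1/T+\Delta .$$
Substituting both bounds in (8) yields
$$\mathbb E\bigl[\mathbf 1_{\mathcal E_i}(p_D(X_i)-\theta)\bigr]\le\frac{I(X_i;S\mid W_i)}\lambda+O(e^\lambda/T).\tag{9}$$

*Step 4: averaging.* Let $\psi(y)=\min\{(y-\theta)_+,g\}$, which lies in $[0,1]$ for $y\in[0,1]$. By the definition of $Y_i$,
$$\mathbb E\psi(p_D(X_i))\le g\phi_i+\mathbb E\bigl[\mathbf 1_{\mathcal E_i}(p_D(X_i)-\theta)\bigr].$$
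Permuting the blocks of list $j$, or the entries of a block, does not change $D$. The left side is therefore the expected average of $\psi(p_D(x))$ over all items on that list, which is at least $\mathbb E\psi(p)-2/w$. Average over $i\le a$ and apply (6), (7) and (9). $\square$

### B.2 Proofs of the theorems

*Proof of Theorem 2.1.* Assume $\eta<1$. Choose integers $i\ge1$ and $j>2i$, depending only on $\varepsilon$ and $\eta$, with $e^{-i\varepsilon}\le\eta$ and $j/(j-2i)\le1+\eta$. Take
$$J=\{j\},\qquad c^*=c_\ell+i,\qquad\lambda=(j-2i)\varepsilon,\qquad\theta=\eta,\qquad g=1 .$$
By Lemma A.1, $\pi(c^*)\ge1-\eta$ and $e^\lambda\pi(c^*-j)\le e^{-i\varepsilon}\le\theta$.

For large $C$ we have $r\ge T/(2j)$, and the terms $2\log(2w)/\log N$ and $O(e^\lambda/T)$ total at most $\eta$. Then (5) and Lemma B.1 give
$$u-2\eta\le\mathbb Ep\le\eta+\frac{2jb}{kT\log N}+\frac{1+\eta}k+\eta .$$
Replacing $\eta$ by $\eta/5$ proves the theorem. $\square$

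*Proof of Theorem 2.2.* Let $m=\lceil1/\beta\rceil$, $J=\{1,\dots,m\}$, $c^*=c_\ell$ and $\lambda=k^{-1/2}$. Put $\theta_j=e^{\lambda-j\varepsilon}\pi(c^*)$ and $g_j=\theta_{j-1}-\theta_j$. By (1), $p\le\theta_0$, so
$$p\le\theta_m+\sum_{j=1}^m\min\{(p-\theta_j)_+,g_j\}.$$
Lemma A.1(a) allows us to apply Lemma B.1 with $\theta=\theta_j$ and $g=g_j$. In regime (2), $b/(rk\log N)\to\beta j$ and all other terms of that lemma vanish. The $j$th summand is also at most $g_j$, so its expectation is at most $g_j\min\{1,\beta j\}+o(1)$.

By (3), these bounds add up to $\mathbb Ep\le e^\lambda\pi(c^*)\rho_\varepsilon(\beta)+o(1)$. Since $\lambda\to0$ and $\pi(c^*)=\Omega(1)$, the theorem follows from (5). $\square$

## C Trading utility for advice – omitted proofs

We prove Theorem 3.5. By monotonicity we may assume $\beta\le1$. Fix $0<\gamma<\beta/10$ and set
$$t_0=\lceil\sqrt T\rceil,\qquad t=c_\ell+t_0=(1+o(1))T .$$
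Let $\alpha$ be the largest multiple of $1/t$ that is at most $\beta-5\gamma$. All statements below hold sufficiently far along regime (2), and all $o(1)$ terms are uniform over datasets and items. We only need to assign advice to datasets with a nonempty union.

### C.1 Rounding with shifts

Write $\bar c=\min\{c,t\}$, and let $\Sigma=\{0,\dots,t-1\}\cup\{\bot\}$. For $v\in\Sigma$, the *level* and the *rounded value* of a count $c$ are
$$L_v(c)=\lfloor\alpha\bar c+v/t\rfloor\ \ (v\ne\bot),\qquad L_\bot(c)=0,\qquad R_v(c)=\min\{c'\ge0:L_v(c')=L_v(c)\}.$$
For $v\neq\bot$, let $y$ be the fractional part of $\alpha\bar c+v/t$. Then $\bar c-\lfloor y/\alpha\rfloor\le R_v(c)\le\bar c$. If $v$ is uniform on $\{0,\dots,t-1\}$, then $y$ is uniform on the multiples of $1/t$ in $[0,1)$. As $\alpha t$ is an integer, it follows that
$$\mathbb E\,L_v(c)=\alpha\bar c,\qquad\mathbb E\,e^{-\varepsilon\lfloor y/\alpha\rfloor}=\rho_\varepsilon(\alpha).\tag{10}$$

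For $\sigma\in\Sigma^N$, let $L_\sigma(D)$ be the vector with entries $L_{\sigma_x}(c(x,D))$. For a group of users $G\subseteq D$, its number of *crossings* is
$$\mathrm{cr}_\sigma(D,G)=\|L_\sigma(D)-L_\sigma(D\setminus G)\|_1 .$$
Call $\sigma$ *balanced* for $D$ if $\mathrm{cr}_\sigma(D,G)\le(\alpha+\gamma)k|G|$ whenever $|G|\le t$. Let $\mathcal B(D)$ be the set of balanced vectors.

Call an item *light* if its count in $D$ is below $2t$. Only light items contribute crossings when $|G|\le t$, and at most $2tN$ users hold a light item.

We use the following form of the local lemma.

**Theorem C.1** (Haeupler et al. [2011])**.** *Consider finitely many events $A$ determined by independent variables, and write $A\sim A'$ if two distinct events share a variable. Suppose that numbers $y_A\in(0,1)$ satisfy $\Pr[A]\le y_A\prod_{A'\sim A}(1-y_{A'})$. Then with positive probability none of the events occurs. Conditioned on this, any further event $F$ determined by the variables has probability at most $\Pr[F]\prod_{A\sim F}(1-y_A)^{-1}$.*

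**Lemma C.2.** *$\mathcal B(D)$ is nonempty. If $\sigma$ is uniform on $\mathcal B(D)$, each $\sigma_x$ is within total variation distance $o(1)$ of uniform on $\Sigma$.*

*Proof.* Join two users if they share a light item. This graph has maximum degree at most $2kt$. Crossings add over the connected components of a group, so it suffices to check balance on connected groups.

Draw $\sigma$ uniformly from $\Sigma^N$. For a connected $G$ with $1\le|G|\le t$, let $A_G$ be the event that $G$ violates balance. It depends only on the coordinates of the at most $k|G|$ light items held in $G$.

Replacing each $\bot$ by a fresh uniform shift cannot decrease the crossings. After this replacement, the items contribute independently, each within an interval of length one. By (10), the total has mean at most $\alpha k|G|$. Hoeffding's inequality gives $\Pr[A_G]\le e^{-2\gamma^2k|G|}$.

Set $y_G=e^{-\gamma^2k|G|}$. A user lies in at most $(2ekt)^{g-1}$ connected groups of size $g$. So at most $(2ekt)^g$ events with $|G|=g$ involve a given coordinate $x$, and
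$$\prod_{A_G\text{ involves }x}(1-y_G)\ge1-\sum_{g\ge1}\bigl(2ekt\,e^{-\gamma^2k}\bigr)^g=1-o(1),$$
because $k/\log(kt)\to\infty$. In particular this product is at least $e^{-\gamma^2}$. Multiplying over the coordinates of $A_G$ verifies the hypothesis of Theorem C.1.

The theorem then bounds the conditional probability of $\sigma_x=v$ by $(1+o(1))/|\Sigma|$ for every $v$. $\square$

### C.2 Smoothing the shifts

Let $\mathrm{ham}$ denote Hamming distance, and define positive weights
$$\omega_D(\sigma)=\sum_{\sigma'\in\mathcal B(D)}N^{-\gamma\,\mathrm{ham}(\sigma,\sigma')} .$$
Let $Q_D$ be the distribution on $\Sigma^N$ proportional to $\omega_D$. To sample it, draw $\sigma'$ uniformly from $\mathcal B(D)$. Then, independently for each coordinate, switch to a uniformly random different symbol with probability $tN^{-\gamma}/(1+tN^{-\gamma})$.

The symbol $\bot$ was included for the sake of the next lemma. Put $K=((t+1)N^\gamma)^{2kt}$.

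**Lemma C.3.** *If $d(D,D')<2t$, then $\omega_D(\sigma)\le K\omega_{D'}(\sigma)$ for all $\sigma$.*

*Proof.* At most $2kt$ items occur in the bags of $D\setminus D'$ and $D'\setminus D$. Given $\sigma'\in\mathcal B(D)$, let $\sigma''$ be obtained by setting those coordinates to $\bot$.

Take $G'\subseteq D'$ with $|G'|\le t$, and let $G$ consist of its users that belong to $D\cap D'$. Every item not overwritten has the same count in $D$ as in $D'$, and the same count in $G$ as in $G'$. So $\mathrm{cr}_{\sigma''}(D',G')\le\mathrm{cr}_{\sigma'}(D,G)$, and hence $\sigma''\in\mathcal B(D')$.

The map $\sigma'\mapsto\sigma''$ is at most $(t+1)^{2kt}$-to-one, and it changes the Hamming distance to $\sigma$ by at most $2kt$. $\square$

Rounding is too costly for very small counts, so we keep those exact. Define
$$H_{D,\sigma}(x)=\max\bigl\{R_{\sigma_x}(c(x,D)),\ \min\{c(x,D),t_0\}\bigr\}\le\bar c(x,D).$$
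Call $\sigma$ *acceptable* for $D$ if

1. $\mathrm{cr}_\sigma(D,G)\le h:=\lfloor(\alpha+2\gamma)kt\rfloor$ whenever $|G|\le t$, and
2. $\sum_x\pi(H_{D,\sigma}(x))\ge(\rho_\varepsilon(\alpha)-2\gamma)\sum_x\pi(\bar c(x,D))$.

**Lemma C.4.** *A sample from $Q_D$ is acceptable with probability at least $\gamma/2$.*

*Proof.* A given bag contains more than $\gamma k$ switched coordinates with probability at most $(ktN^{-\gamma})^{\gamma k}\le N^{-\gamma^2k/2}$. By a union bound, with probability $1-o(1)$ this happens to no user who holds a light item. Since $\alpha\le1$, a switched item contributes at most $c(x,G)$ crossings. The switched items then add at most $\gamma k|G|$ crossings, and condition 1 holds.

For condition 2, consider an item in the union. If $\bar c\le t_0$, then $H_{D,\sigma}(x)=\bar c$. Otherwise $\pi(\bar c)\ge\pi(t_0)\ge t_0\delta$ by Lemma A.1(a). For $\sigma_x\ne\bot$, Lemma A.1(c) then gives
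$$\frac{\pi(H_{D,\sigma}(x))}{\pi(\bar c)}\ge e^{-\varepsilon\lfloor y/\alpha\rfloor}-O(1/t_0).$$
By Lemma C.2, and because $tN^{-\gamma}$ and $1/t$ tend to zero, the law of $\sigma_x$ under $Q_D$ is within $o(1)$ of uniform on $\{0,\dots,t-1\}$. By (10), the displayed ratio has expectation at least $\rho_\varepsilon(\alpha)-\gamma$.

The quotient of the two sums in condition 2 is a weighted average of these ratios. It lies in $[0,1]$ and has mean at least $\rho_\varepsilon(\alpha)-\gamma$, so condition 2 holds with probability at least $\gamma$. $\square$

### C.3 Agreeing on the shifts

**Lemma C.5.** *Each dataset $D$ can be given an acceptable vector $\sigma(D)$ and an index $i(D)\le m:=\lceil4KN^2/\gamma\rceil$ so that $i(D)=i(D')$ and $d(D,D')<2t$ imply $\sigma(D)=\sigma(D')$.*

*Proof.* Draw independent rate-one exponential variables $\xi_i(\sigma)$ for $i\le m$ and $\sigma\in\Sigma^N$. Say that $\sigma$ *wins round $i$* for $D$ if
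$$K\,\frac{\xi_i(\sigma)}{\omega_D(\sigma)}<\frac{\xi_i(\sigma')}{\omega_D(\sigma')}\qquad\text{for all }\sigma'\ne\sigma .$$
The left side is exponential with rate $\omega_D(\sigma)/K$, so this event has probability at least $Q_D(\sigma)/K$. A round has at most one winner. By Lemma C.4, it has an acceptable winner with probability at least $\gamma/(2K)$. The probability that no round has one is at most $e^{-2N^2}$.

The weights $\omega_D$ and the acceptable vectors depend only on which items are light and on which users hold each light item. After numbering the at most $2tN$ users involved, there are at most $(2tN+1)^{2tN}\le e^{N^2}$ such descriptions. By a union bound we can fix the variables $\xi_i(\sigma)$ so that every dataset has a round $i(D)$ with an acceptable winner $\sigma(D)$.

Suppose that $d(D,D')<2t$ and that distinct vectors $\sigma,\sigma'$ win the same round for $D,D'$ respectively. Multiplying the two winning inequalities gives
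$$K^2<\frac{\omega_D(\sigma)}{\omega_{D'}(\sigma)}\cdot\frac{\omega_{D'}(\sigma')}{\omega_D(\sigma')},$$
which contradicts Lemma C.3. $\square$

*Proof of Theorem 3.5.* Set $H_D=H_{D,\sigma(D)}$, and give $D$ the advice
$$\Bigl(|D|\bmod2t,\quad i(D),\quad S_h\bigl(L_{\sigma(D)}(D)\bigr),\quad S_{kt_0}\bigl(c(\cdot,D)\bigr)\Bigr).$$
Since $\log m=(2\gamma+o(1))kT\log N$, the logarithm of the number of advice values is at most
$$\log(2t)+\log m+(h+kt_0)\log(2N)=(\alpha+4\gamma+o(1))\,kT\log N\le\beta kT\log N .$$

We check that each advice class is separated. Let $D,D'$ have the same advice. All entries of $H_D$ and $H_{D'}$ are at most $t$, so (4) holds if $d(D,D')\ge2t$.

Suppose then that $d(D,D')<2t$. The first component of the advice gives $|D\setminus D'|=|D'\setminus D|<t$, and Lemma C.5 gives a common vector $\sigma$. The vectors
$$L_\sigma(D)-L_\sigma(D\cap D')\qquad\text{and}\qquad L_\sigma(D')-L_\sigma(D\cap D')$$
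are nonnegative, have equal checksums, and have norm at most $h$ by acceptability. By Lemma 3.2 they are equal. So every item has the same level, and hence the same rounded value, in $D$ and $D'$.

If nevertheless $H_D(x)\ne H_{D'}(x)$, then both values are at most $t_0$ and $c(x,D)\ne c(x,D')$. As in the proof of Theorem 3.3, the last checksum then forces $d(D,D')\ge2t_0$. This proves (4).

Apply Lemma 3.1 to each class. By acceptability and the inequality $\pi(\bar c)\ge\pi(t)\pi(c)$, the resulting portfolio has ratio at least $(\rho_\varepsilon(\alpha)-2\gamma)\pi(t)$. Lemma A.1(b) gives $\pi(t)\to1$, so
$$\liminf u_k(\beta kT\log N)\ge\rho_\varepsilon(\beta-5\gamma)-2\gamma .$$
Letting $\gamma\to0$ and using the continuity of $\rho_\varepsilon$ completes the proof. $\square$
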